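# Dependence between observed entries of Gram matrices and deep linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent factor models and finite-width linear networks generate matrices whose entries are uncorrelated but dependent. We determine how far an arbitrary set of observed entries is from independent Gaussians. The total variation distance is governed, up to universal constants, by one number that counts the triangles, 4-cycles, 2-paths and edges of the observation pattern. This settles a question left open by Brennan, Bresler and Huang. It also closes, at every depth, the gap between the bounds of Li and Woodruff for products of Gaussian matrices. In the critical window we compute the exact limit of the distance, provided that no row or column is observed too often and, for deep networks, that the global scale is undetectable.

## 1 Introduction

We consider two priors on matrices, the *Gram model* and the *network model*:

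$$
Y_{ij}=\frac{\langle X_i,X_j\rangle}{\sqrt d}\quad(i\neq j),\qquad\qquad Y=\frac{W_0W_1\cdots W_L}{\sqrt{d_1\cdots d_L}}. \tag{1}
$$

In the first, the $X_i$ are independent standard Gaussian embeddings in $\mathbb R^d$. In the second, the $W_\ell\in\mathbb R^{d_\ell\times d_{\ell+1}}$ are independent standard Gaussian matrices, with $d_0=p$ and $d_{L+1}=q$. Then $Y_{ij}$ is output unit $j$ of a linear network with $L\geq1$ hidden layers, evaluated on the $i$th of $p$ orthonormal inputs.

A learner usually sees only some entries. They form the edges of a finite simple graph $G=(V,E)$, called the *mask*. In the network model, $G$ is bipartite between inputs and units. We assume that $E\neq\emptyset$ and discard isolated vertices. Let $\mu$ be the law of $(Y_e)_{e\in E}$ and $\gamma$ the standard Gaussian law on $\mathbb R^E$. The distance $\mathrm{TV}(\mu,\gamma)$ is the best advantage of a test for latent structure. It is also the error of the infinite-width approximation (Neal, 1996).

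A fully observed $n\times n$ Gram matrix becomes Gaussian exactly when $d\gg n^3$ (Jiang and Li, 2015; Bubeck et al., 2016), and Rácz and Richey (2019) computed the critical profile. The closest work to ours is by Brennan, Bresler and Huang (2021), who studied general masks and identified the roles of triangles, 4-cycles, 2-paths and edges. Their theorems also impose conditions on larger subgraphs. They are sharp for many masks, including Erdős–Rényi graphs, but leave open whether these four counts decide the matter for every mask.

For a fully observed product of fixed depth, Li and Woodruff (2021) proved closeness when all hidden widths exceed a large multiple of $pq$. Their converse requires a width below a multiple of $\max(p,q)^{1/2}\min(p,q)^{3/2}$, which matches only if $p\asymp q$. Their upper bound has since been used to study generalization without gradient descent (Alexander et al., 2025).

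We answer both questions, for every mask, every depth and all widths. The results are stated in Section 2 and illustrated in Section 3.

## 2 Dependence properties

In the Gram model, put $L=1$ and $d_1=d$. Let $\Delta$ be the maximum degree of $G$. Count subgraphs as unlabelled, not necessarily induced, copies, and define

$$
N_3=\#\{\text{triangles}\},\qquad N_4=\#\{\text{4-cycles}\}+\#\{\text{paths with two edges}\}+\tfrac32|E|,
$$

$$
\tau=\sum_{\ell=1}^L\frac1{d_\ell},\qquad \theta=\tau N_3+\tau^2N_4. \tag{2}
$$

The following theorems hold in both models and are proved in Appendix A. The letters $c,C$ denote positive universal constants. Along a sequence, the mask, the depth and the widths may all vary.

**Theorem 2.1 (Distance to independence).** *For every mask,*
$$
c\min(1,\sqrt\theta)\le \mathrm{TV}(\mu,\gamma)\le C\sqrt\theta .
$$
*In the Gram model, moreover, $\mathrm{KL}(\mu\|\gamma)\le C\theta$ whenever $\theta\le c$.*

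**Theorem 2.2 (Detection).** *If $\theta\to\infty$, then $\mathrm{TV}(\mu,\gamma)\to1$.*

In particular, a masked Gram matrix is asymptotically Gaussian if and only if $d\gg N_3$ and $d^2\gg N_4$. Between the two regimes, the distance follows a universal profile. Write $\Phi$ for the standard normal distribution function.

**Theorem 2.3 (Critical window).** *Suppose that $\theta\to\theta_*\in(0,\infty)$ and $\tau\Delta\to0$. If $L\ge2$, suppose also that $\tau^2|E|\to0$. Then*
$$
\mathrm{TV}(\mu,\gamma)\longrightarrow 2\Phi(\sqrt{\theta_*}/2)-1 .
$$

The main step is an entropy bound, Lemma A.5. Gaussian integration by parts expands the score of $\mu$ into sums of derivatives along walks in $G$. We split the latent coordinates into independent blocks and remove each derivative using a different block. Only a first-order Fisher information bound is then needed, and walks of length at most four suffice for every mask.

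### 2.1 Corollaries

The first corollary gives the threshold for products of any shape and depth.

**Corollary 2.1.** *In the fully observed network model, $\mathrm{TV}(\mu,\gamma)\asymp\min(1,pq\tau)$, and the distance tends to one if $pq\tau\to\infty$. If $p,q\to\infty$ and $pq\tau\to t\in(0,\infty)$, it tends to $2\Phi(t/4)-1$.*

The second describes the best use of a fixed number of observations. Recall that the random geometric graph of density $1/2$ joins $i$ and $j$ when $\langle X_i,X_j\rangle\ge0$.

**Corollary 2.2.** *Let $m\geq3$. Over all masks with at most $m$ edges, the largest distance is of order $\min(1,m^{3/4}d^{-1/2})$ in the Gram model and $\min(1,m\tau)$ in the network model. Any test that inspects $o(d^{2/3})$ pairs, chosen in advance, has vanishing advantage in distinguishing the random geometric graph from the Erdős–Rényi graph of density $1/2$.*

Any larger order of pairs suffices, by Bubeck et al. (2016). Bangachev and Bresler (2024) studied this query problem for low-degree polynomial tests. Corollary 2.2 applies to all tests.

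## 3 Examples

The table gives the order of the dimension at which the transition occurs in the Gram model.

| Mask | Critical $d$ |
|---|---|
| Matching with $m$ edges | $\sqrt m$ |
| Star with $m$ edges | $m$ |
| Complete bipartite graph $K_{p,q}$ | $pq$ |
| $k$ full rows of an $n\times n$ matrix, $2\le k<n$ | $k^2n$ |
| Complete graph $K_n$ | $n^3$ |

The fourth line is the sampling pattern of the Nyström method. For $K_n$ with $d/n^3\to a$, Theorem 2.3 gives the limit $\operatorname{erf}\big(1/(4\sqrt{3a})\big)$. This agrees with the value found by Rácz and Richey (2019) for the full matrix.

## 4 Discussion

One explicit parameter determines whether a set of observed entries can be treated as independent Gaussians.

**Width and depth.** The architecture enters only through $\tau$, which also governs the fluctuations of norms in deep random networks (Hanin and Nica, 2020). At constant width $d$, the infinite-width approximation holds on a mask exactly when $d/L\gg\sqrt{N_4}$.

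**Computation.** All tests in the proof of Theorem 2.2 run in polynomial time. Thus no mask creates a gap between the orders of the statistical and computational detection thresholds.

**Scope.** The proofs use Gaussian factors, linear activations and a mask fixed in advance. They do not cover nonlinear networks or adaptive queries.

## References

- Alexander, Y., Slutzky, Y., Ran-Milo, Y. and Cohen, N. (2025). Do neural networks need gradient descent to generalize? A theoretical study. arXiv:2506.03931.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bangachev, K. and Bresler, G. (2024). On the Fourier coefficients of high-dimensional random geometric graphs. *STOC*.
- Bobkov, S., Chistyakov, G. and Götze, F. (2014). Fisher information and the central limit theorem. *Probab. Theory Related Fields*.
- Brennan, M., Bresler, G. and Huang, B. (2021). De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv preprint.
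- Bubeck, S., Ding, J., Eldan, R. and Rácz, M. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*.
- Chen, Z. and Dongarra, J. (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*
- Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.*
- Li, Y. and Woodruff, D. (2021). The product of Gaussian matrices is close to Gaussian. *RANDOM*.
- Neal, R. (1996). *Bayesian Learning for Neural Networks*. Springer.
- Nourdin, I., Peccati, G. and Swan, Y. (2014). Entropy and the fourth moment phenomenon. *J. Funct. Anal.*
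- Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*
- Peccati, G. and Tudor, C. (2005). Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*.
- Rácz, M. and Richey, J. (2019). A smooth transition from Wishart to GOE. *J. Theoret. Probab.*
- Vladimirova, M., Arbel, J. and Girard, S. (2021). Dependence between Bayesian neural network units. arXiv:2111.14397.

## A Properties of the observed entries

Let $A$ be the adjacency matrix of $G$, $n=|V|$ and $a_4=\operatorname{tr}A^4$. Counting closed walks gives

$$
\tfrac43N_4\le a_4\le8N_4,\qquad \max(n,|E|,\Delta^2)\le|A\mathbf 1|^2\le a_4,\qquad \|A\|_{\rm op}\le a_4^{1/4}. \tag{3}
$$

For $h\in\mathbb R^E$, let $\hat h$ be the symmetric matrix equal to $h$ on edges and zero elsewhere. Let $T_k$ be the symmetric tensor with $\langle T_k,h^{\otimes k}\rangle=\operatorname{tr}\hat h^k$. Tensor norms are Euclidean. We have

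$$
\operatorname{tr}\hat h^3=6\sum_{\text{triangles}}\prod h_e,\qquad
\operatorname{tr}\hat h^4=8\sum_{\text{4-cycles}}\prod h_e+4\sum_{\text{2-paths}}h_e^2h_{e'}^2+2\sum_eh_e^4, \tag{4}
$$

and

$$
\|T_3\|^2=6N_3,\qquad \|T_4\|^2=\tfrac83N_4,\qquad \|T_5\|^2\le2\operatorname{tr}A^5\le2a_4^{5/4}. \tag{5}
$$

The two equalities follow from (4). For the bound on $T_5$, note that it is the symmetrization of the tensor counting closed walks with a given edge sequence, whose entries lie in $\{0,1,2\}$.

We use the Gaussian Poincaré inequality throughout. We also use hypercontractivity: $\|P\|_4\le C\|P\|_2$ for polynomials of degree at most eight in Gaussian variables.

### A.1 A common representation

For weights $\alpha_r\ge0$ and independent $x_r\sim N(0,I_V)$, let $\mu_\alpha$ be the law of

$$
Y_{ij}=\sum_r\alpha_rx_{ri}x_{rj},\qquad ij\in E.
$$

Put

$$
s_k=\sum_r\alpha_r^k,\qquad \kappa=\max_r\alpha_r^2,\qquad \omega=\kappa(\Delta+\log n),\qquad \zeta=|E|(s_2-1)^2 .
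$$

Let $M_\ell=(d_1\cdots d_\ell)^{-1/2}W_1\cdots W_{\ell-1}$, with $M_1=I/\sqrt{d_1}$. By rotation invariance, in both models $\mu=\mathbb E\mu_\alpha$, where $\alpha$ lists the singular values of $M_L$.

Write $\theta_3=\tau N_3$ and $\theta_4=\tau^2N_4$. Either $s_3=\sqrt\tau$ or $G$ is bipartite, so

$$
s_3^2N_3=\sqrt\tau\,s_3N_3=\theta_3. \tag{6}
$$

The next lemma uses the fact that units with spherical weights depend on the preceding layer only through its norm. Vladimirova, Arbel and Girard (2021) use this reduction to determine the sign of the dependence between two units.

**Lemma A.1.** *The entries on a star have the law of $\sqrt\Pi\,g$, where $g$ is standard Gaussian and independent of $\Pi=|M_Lg'|^2$, with $g'$ standard Gaussian. The variable $\log\Pi$ has density at most $\tau^{-1/2}$. Moreover, $\mathbb E\sqrt\Pi\le e^{-c\tau}$ and $\mathbb E\Pi^k\le e^{k^2\tau}$ for integers $k\ge1$.*

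*Proof.* Condition on $\alpha$ and on the coordinates $x_{ri}$ of the centre $i$. The entries are then independent Gaussians of variance $\sum_r\alpha_r^2x_{ri}^2$, which has the law of $\Pi$.

Applying rotation invariance at each layer shows that $\Pi$ is distributed as a product of independent variables $\chi^2_{d_\ell}/d_\ell$. The moment bounds follow from $\mathbb E(\chi_d^2/d)^{1/2}\le e^{-c/d}$ and $\mathbb E(\chi^2_d/d)^k=\prod_{j<k}(1+2j/d)$.

The variable $\log\chi_d^2$ is log-concave with variance $\sum_{j\ge0}(d/2+j)^{-2}\ge2/d$. Hence $\log\Pi$ is log-concave with variance at least $2\tau$. A log-concave density is bounded by the inverse of its standard deviation. ∎

**Lemma A.2.** *There is a universal $C_0\geq1$ such that, for $\tau\le c$,*
$$
\mathbb P(\kappa>C_0\tau)\le C\tau^2,\qquad \mathbb E(s_2-1)^2\le C\tau^2,\qquad \mathbb E|s_4-\tau|\le C\tau^2 .
$$
*In particular, $\mathbb E\zeta\le C\tau^2|E|\le C\theta_4$. If $L=1$, then $\kappa=s_4=\tau$ and $\zeta=0$.*

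*Proof.* Let $S_\ell=M_\ell M_\ell^{\mathsf T}$, $t_\ell=\operatorname{tr}S_\ell$, $v_\ell=\operatorname{tr}S_\ell^2$ and $k=\lfloor1/\tau\rfloor$. Given $M_\ell$, the mean of $|M_\ell g'|^{2k}$ is at least $t_\ell^k$ by Jensen's inequality. It is also at least $(2k-1)!!\,\|S_\ell\|_{\rm op}^k$, by keeping only the top singular direction. Lemma A.1 therefore gives

$$
\|t_\ell\|_{L^k}\le e,\qquad \big\|\|S_\ell\|_{\rm op}\big\|_{L^k}\le e^2/k\le C\tau. \tag{7}
$$

Markov's inequality yields $\mathbb P(\kappa>C_0\tau)\le2^{-k}\le C\tau^2$. Also $\mathbb Ev_\ell\le C\tau$.

The sequence $t_\ell$ is a martingale starting at $1$, with conditional increment variances $2v_{\ell-1}/d_\ell$. Thus $\mathbb E(t_\ell-1)^2\le C\tau^2$.

Finally, $v_1=1/d_1$ and

$$
\mathbb E[v_\ell\mid M_1,\dots,M_{\ell-1}]=v_{\ell-1}+(v_{\ell-1}+t_{\ell-1}^2)/d_\ell .
$$

So the predictable part of $v_L$ differs from $\tau$ by at most $C\tau^2$ in $L^1$. The squared gradient of $v_\ell$ with respect to $W_{\ell-1}$ is $16\operatorname{tr}(S_{\ell-1}S_\ell^3)/d_\ell$. Its mean is at most $C\tau^3/d_\ell$ by (7). By the Poincaré inequality, the martingale part of $v_L$ has variance at most $C\tau^4$. Since $s_2=t_L$ and $s_4=v_L$, the lemma follows. ∎

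### A.2 Integration by parts

In Sections A.2–A.4 the weights are deterministic. Let $Q=\sum_r\alpha_r^2x_rx_r^{\mathsf T}$. Consider the principal submatrices of $Q$ indexed by the neighbourhoods of the vertices. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest of all their eigenvalues.

**Lemma A.3.** *We have $\|\lambda_+\|_{L^2}\le C(s_2+\omega)$. If $s_2=1$ and $\omega\le c$, then $\mathbb E\lambda_-^{-6}\le C$, and $\mathbb E\lambda_-^{-6}\le1+o(1)$ as $\omega\to0$.*

*Proof.* For a unit vector $y$,

$$
\mathbb Ee^{y^{\mathsf T}Qy/(4\kappa)}=\prod_r\big(1-\alpha_r^2/(2\kappa)\big)^{-1/2}\le e^{s_2/(2\kappa)}.
$$

Take $1/4$-nets of the unit spheres of all neighbourhoods, with at most $n9^\Delta$ points in total. Then $\lambda_+$ is at most twice the maximum of $y^{\mathsf T}Qy$ over these points. A union bound proves the first claim.

Now let $s_2=1$ and $m=\lfloor1/\kappa\rfloor$. The vector $(m\alpha_r^2)_r$ has entries in $[0,1]$ and sum $m$. It is therefore a convex combination of indicators of $m$-element sets. The map $Q\mapsto\lambda_-^{-6}$ is convex and nonincreasing, and $m\kappa\le1$. So it suffices to treat $Q=\kappa\sum_{r\le m}x_rx_r^{\mathsf T}$.

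The least singular value $\sigma$ of a $k\times m$ standard Gaussian matrix, with $k\le m/2$, satisfies

$$
\mathbb P(\sigma\le t\sqrt m)\le(2et)^{m/2},\qquad \mathbb P(\sigma\le\sqrt m-\sqrt k-t)\le e^{-t^2/2}
$$

for $t>0$ (Chen and Dongarra, 2005; Davidson and Szarek, 2001). For small $\omega$, the integer $m$ is large, $\Delta\le m/2$ and $n\le2^{m/2}$. The first bound then gives $\mathbb P(\lambda_-\le t^2m\kappa)\le(4et)^{m/2}$, so $\lambda_-^{-6}$ is bounded in $L^2$. The second shows that $(1-\lambda_-)_+\to0$ in probability as $\omega\to0$. ∎

Let $J$ be the Jacobian of $(x_r)_r\mapsto Y$, and $\Gamma=JJ^{\mathsf T}$. Since $h\cdot Y=\frac12\sum_r\alpha_rx_r^{\mathsf T}\hat hx_r$, we have

$$
J^{\mathsf T}h=(\alpha_r\hat hx_r)_r,\qquad (\Gamma h)_{ij}=(Q\hat h+\hat hQ)_{ij},\qquad h^{\mathsf T}\Gamma h=\sum_{j\in V}\hat h_j^{\mathsf T}Q\hat h_j .
$$

The column $\hat h_j$ is supported on the neighbourhood of $j$, and $\sum_j|\hat h_j|^2=2|h|^2$. Hence

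$$
2\lambda_-I\preceq\Gamma\preceq2\lambda_+I. \tag{8}
$$

A *test function* is a smooth function that is bounded together with all its derivatives. Call a square-integrable random vector $\rho$ a *score* for $Y$ if $\mathbb E\nabla\varphi(Y)=\mathbb E[\rho\,\varphi(Y)]$ for all test functions $\varphi$. Taking $\varphi=1$ shows that scores are centred.

**Lemma A.4.** *If $s_2=1$ and $\omega\le c$, then $Y$ has a score $\rho$, depending only on $(x_r)_r$, with $\mathbb E\rho\rho^{\mathsf T}\preceq CI$. As $\omega\to0$, the constant can be taken to be $1+o(1)$.*

*Proof.* Fix $h\in\mathbb R^E$ and $\varepsilon>0$. Put $z=(\Gamma+\varepsilon I)^{-1}h$, $u=J^{\mathsf T}z$ and $\delta(u)=x\cdot u-\operatorname{div}u$. The field $u$ is smooth with derivatives of polynomial growth. Gaussian integration by parts gives

$$
\mathbb E[\delta(u)\varphi(Y)]=\mathbb E[Ju\cdot\nabla\varphi(Y)],\qquad \mathbb E\delta(u)^2\le\mathbb E|u|^2+\mathbb E\|\nabla u\|^2. \tag{9}
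$$

By (8), $|z|\le|h|/(2\lambda_-)$ and $\|J^{\mathsf T}(\Gamma+\varepsilon I)^{-1}\|_{\rm op}^2\le1/(2\lambda_-)$.

Let a dot denote the derivative in an independent standard Gaussian direction $\xi=(\xi_r)_r$. Then $\|\nabla u\|^2=\mathbb E_\xi|\dot u|^2$ and

$$
\dot u=(\alpha_r\hat z\xi_r)_r-J^{\mathsf T}(\Gamma+\varepsilon I)^{-1}\dot\Gamma z .
$$

The first term has mean square $2|z|^2$. For adjacent $i,j$,

$$
(\dot Q\hat z)_{ij}=\sum_r\alpha_r^2\big(\xi_{ri}\,x_r\cdot\hat z_j+x_{ri}\,\xi_r\cdot\hat z_j\big),
$$

so

$$
\mathbb E_\xi(\dot Q\hat z)_{ij}^2\le2\kappa\big(\hat z_j^{\mathsf T}Q\hat z_j+Q_{ii}|\hat z_j|^2\big)\le4\kappa\lambda_+|\hat z_j|^2 .
$$

Summing over ordered adjacent pairs gives $\mathbb E_\xi|\dot\Gamma z|^2\le16\kappa\Delta\lambda_+|z|^2$. Therefore

$$
\mathbb E\delta(u)^2\le|h|^2\,\mathbb E\left[\frac1{2\lambda_-}+\frac1{2\lambda_-^2}\Big(1+2\sqrt{\kappa\Delta\lambda_+/\lambda_-}\Big)^2\right].
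$$

By Lemma A.3 and Hölder's inequality, the last expectation is at most $C$, and at most $1+o(1)$ as $\omega\to0$.

By linearity, $\delta(u)=h\cdot\rho_\varepsilon$ for a random vector $\rho_\varepsilon$. As $\varepsilon\to0$, $Ju\to h$ almost surely, with $|Ju|\le|h|$. By (9), any weak $L^2$ limit point of $\rho_\varepsilon$ is a score with the stated bound. ∎

### A.3 Entropy

Nourdin, Peccati and Swan (2014) combine Gaussian integration by parts with de Bruijn's identity to bound relative entropy. Bobkov, Chistyakov and Götze (2014) gain regularity in one dimension by splitting a sum into several convolution factors. The next proof uses both ideas.

**Lemma A.5.** *Let $s_2=1$.*

*(i) If $\kappa^2N_4\le c$, then $\mathrm{KL}(\mu_\alpha\|\gamma)\le C(s_3^2N_3+\kappa^2N_4)$.*

*(ii) If $\omega\to0$ and $s_3^2N_3+\kappa^2N_4$ stays bounded, then $\mathrm{KL}(\mu_\alpha\|\gamma)\le\frac12(s_3^2N_3+s_4^2N_4)+o(1)$.*

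*Proof.* **Blocks.** Fix an integer $B\ge5$, with $B=5$ in case (i). In that case $\omega\le2\kappa\sqrt{a_4}$ is small, by (3). Distribute the indices $r$ among $B$ blocks, always choosing the block with the least sum of $\alpha_r^2$. Each block ends with sum at least $1/B-\kappa$.

Write $Y=\sum_bY_b$ accordingly. After rescaling, Lemma A.4 gives independent scores $\rho_b$ for $Y_b$ with covariance at most $KI$, where we take $K\ge B$. We have $K\le C$ in case (i) and $K=B+o(1)$ in case (ii).

For $0<t<1$ and independent standard Gaussian vectors $g_b$, let

$$
Y^t=\sum_b\Big(tY_b+\sqrt{(1-t^2)/B}\;g_b\Big).
$$

The $b$th summand has score $\rho_b^t=t\rho_b+\sqrt{B(1-t^2)}\,g_b$, again with covariance at most $KI$. For a set $S$ of blocks, put $\rho_S=\bigotimes_{b\in S}\rho_b^t$. Integrating by parts once in each block gives

$$
\mathbb E\langle T,\nabla^{|S|}\varphi(Y^t)\rangle=\mathbb E\big[\langle T,\rho_S\rangle\varphi(Y^t)\big],\qquad \mathbb E\langle T,\rho_S\rangle^2\le K^{|S|}\,\mathbb E\|T\|^2. \tag{10}
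$$

Here $T$ may be random, provided that it depends only on blocks outside $S$. The inequality holds because the covariance of $\rho_S$ is the tensor product of the individual covariances.

**Expansion.** Let $\mathcal D$ be the symmetric matrix of operators with $\mathcal D_{ij}=\partial/\partial y_{ij}$ on edges and zero elsewhere. Put $U_r=x_rx_r^{\mathsf T}-I$, and evaluate all test functions at $Y^t$. Integration by parts in $x_{ri}$ gives entry $(i,j)$ of the matrix identity

$$
\mathbb E[\varphi U_r]=t\alpha_r\,\mathbb E[\mathcal D\varphi]+t\alpha_r\,\mathbb E[(\mathcal D\varphi)U_r].
$$

Apply this identity four times, multiply by $t\alpha_r$ and sum over $r$. The Gaussian part of $Y^t$ contributes $(1-t^2)\mathbb E\partial_e\varphi$ to $\mathbb E[Y^t_e\varphi]$. Thus, for each edge $e=ij$ with a fixed orientation,

$$
\mathbb E[Y^t_e\varphi-\partial_e\varphi]=\sum_{k=3}^5t^ks_k\,\mathbb E(\mathcal D^{k-1}\varphi)_{ij}+t^5\sum_b\mathbb E\big[(\mathcal D^4\varphi)U^{(b)}\big]_{ij}, \tag{11}
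$$

where $U^{(b)}=\sum_{r\in b}\alpha_r^5U_r$.

**Main terms.** Differentiating the definition of $T_k$ gives $(\mathcal D^{k-1}\varphi)_{ij}=\frac12\langle T_k(e,\cdot),\nabla^{k-1}\varphi\rangle$. Average (10) over all sets of $k-1$ blocks. The first sum in (11) becomes $\mathbb E[Z_e\varphi]$, with

$$
Z_e=\sum_{k=3}^5\frac{t^ks_k}{2\binom B{k-1}}\sum_{|S|=k-1}\langle T_k(e,\cdot),\rho_S\rangle .
$$

Terms with different $S$ are orthogonal, since the scores are independent and centred. Hence

$$
\mathbb E|Z|^2\le\sum_{k=3}^5\frac{t^{2k}K^{k-1}s_k^2\|T_k\|^2}{4\binom B{k-1}}. \tag{12}
$$

**Remainder.** The entry $[(\mathcal D^4\varphi)U^{(b)}]_{ij}$ is a sum over walks of length four starting at $i$. A walk ending at $l$ has coefficient $U^{(b)}_{lj}$. Distinct walks from $i$ have distinct edge sequences. So the entry equals $\langle T,\nabla^4\varphi\rangle$ for a tensor $T$ that depends only on block $b$ and satisfies

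$$
\mathbb E\|T\|^2=\sum_l(A^4)_{il}\,\mathbb E\big(U^{(b)}_{lj}\big)^2\le2s_{10}(A^4\mathbf 1)_i .
$$

Apply (10) with four blocks other than $b$. The remainder in (11) becomes $\mathbb E[Z'_e\varphi]$, and summing over edges gives

$$
\mathbb E|Z'|^2\le2t^{10}B^2K^4s_{10}\,\mathbf 1^{\mathsf T}A^5\mathbf 1. \tag{13}
$$

**Conclusion.** The law of $Y^t$ has a smooth positive density $p_t$ with respect to $\gamma$. For compactly supported $\varphi$, the left side of (11) equals $\mathbb E[\varphi\,\partial_e\log p_t]$. Hence $\nabla\log p_t(Y^t)=\mathbb E[Z+Z'\mid Y^t]$. De Bruijn's identity (Bakry, Gentil and Ledoux, 2014) states that

$$
\mathrm{KL}(\mu_\alpha\|\gamma)=\int_0^1\mathbb E|\nabla\log p_t(Y^t)|^2\,\frac{dt}t .
$$

By Jensen's and Minkowski's inequalities, (12) and (13) yield

$$
\sqrt{2\,\mathrm{KL}(\mu_\alpha\|\gamma)}\le\left(\sum_{k=3}^5\frac{K^{k-1}s_k^2\|T_k\|^2}{4k\binom B{k-1}}\right)^{1/2}+BK^2\big(s_{10}\mathbf 1^{\mathsf T}A^5\mathbf 1\big)^{1/2}. \tag{14}
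$$

We have $s_k\le\kappa^{k/2-1}$ and $\mathbf 1^{\mathsf T}A^5\mathbf 1\le\|A\|_{\rm op}^3|A\mathbf 1|^2\le a_4^{7/4}$. Together with (5), this gives

$$
s_5^2\|T_5\|^2\le2\sqrt\kappa\,(\kappa^2a_4)^{5/4},\qquad s_{10}\mathbf 1^{\mathsf T}A^5\mathbf 1\le\sqrt\kappa\,(\kappa^2a_4)^{7/4}.
$$

Part (i) follows. In case (ii), both quantities tend to zero. Pass to the limit with $B$ fixed, and then let $B\to\infty$, so that $K^{k-1}/\binom B{k-1}\to(k-1)!$. By (5), the terms $k=3$ and $k=4$ of (14) become $s_3^2N_3$ and $s_4^2N_4$. ∎

For general weights, $\mu_\alpha$ is centred with covariance $s_2I$. Consequently

$$
\mathrm{KL}(\mu_\alpha\|\gamma)=\mathrm{KL}(\mu_{\alpha/\sqrt{s_2}}\|\gamma)+\tfrac{|E|}2(s_2-1-\log s_2). \tag{15}
$$

The last term is at most $\zeta$ when $|s_2-1|\le1/2$.

### A.4 Test statistics

Define the Hermite tensors by $e^{h\cdot y-|h|^2/2}=\sum_k\langle h^{\otimes k},\mathrm{He}_k(y)\rangle/k!$, and put

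$$
f_3=\tfrac{\sqrt\tau}6\langle T_3,\mathrm{He}_3\rangle,\qquad f_4=\tfrac\tau8\langle T_4,\mathrm{He}_4\rangle,\qquad f=f_3+f_4 .
$$

These are signed subgraph counts of the kind used by Bubeck et al. (2016) and Brennan, Bresler and Huang (2021). Under $\gamma$, the variables $f_3$ and $f_4$ are centred and orthogonal. Their variances are $\theta_3$ and $\theta_4$, by (5).

**Lemma A.6.** *Suppose that (6) holds, and let $\Lambda=1+s_2+\omega$. Under $\mu_\alpha$,*
$$
\mathbb Ef_3=\theta_3,\qquad 0\le\mathbb Ef_4-\tau s_4N_4\le C\tau\Delta\zeta,
$$
$$
\operatorname{Var}f_3\le C\Lambda^4\theta_3,\qquad \operatorname{Var}f_4\le C\Lambda^4\big(\theta_4(1+\theta_3)+\tau^2\Delta^2\zeta\big).
$$

*Proof.* For small $h$,

$$
\mathbb Ee^{h\cdot Y}=\prod_r\det(I-\alpha_r\hat h)^{-1/2}=\exp\sum_{k\ge2}\frac{s_k\operatorname{tr}\hat h^k}{2k}.
$$

With $\eta=s_2-1$, comparison of coefficients gives

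$$
\mathbb E\mathrm{He}_1=0,\quad \mathbb E\mathrm{He}_2=\eta I,\quad \mathbb E\mathrm{He}_3=s_3T_3,\quad \mathbb E\mathrm{He}_4=3s_4T_4+3\eta^2\operatorname{Sym}(I\otimes I).
$$

By (4), the contraction of $T_3$ with $I$ vanishes. The contraction of $T_4$ with $I$ is a diagonal matrix with entries in $[0,C\Delta]$. This gives the means.

Let $P$ be a vector-valued polynomial of degree at most four. The Poincaré inequality, (8), Cauchy–Schwarz, Lemma A.3 and hypercontractivity give

$$
\mathbb E|P(Y)-\mathbb EP(Y)|^2\le2\,\mathbb E\big[\lambda_+\|\nabla P(Y)\|^2\big]\le C\Lambda\,\mathbb E\|\nabla P(Y)\|^2 .
$$

Iterating, $\operatorname{Var}f_k\le C\Lambda^4\sum_{j=1}^k\|\mathbb E\nabla^jf_k\|^2$. The tensor $\mathbb E\nabla^j\langle T_k,\mathrm{He}_k\rangle$ is $k!/(k-j)!$ times the contraction of $T_k$ with $\mathbb E\mathrm{He}_{k-j}$.

For $f_3$, only $j=3$ contributes, and it gives $C\theta_3$. For $f_4$, the terms $j=1,2,3,4$ are at most $C\theta_4\theta_3$, $C\tau^2\Delta^2\zeta$, $0$ and $C\theta_4$, respectively. ∎

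### A.5 Proofs of the theorems

Deleting edges cannot increase $\mathrm{TV}(\mu,\gamma)$. We will use the following way of choosing a smaller mask.

Adding an edge to a nonempty mask increases $N_3$ by at most $\Delta\le3\sqrt{N_4}$. It increases the Schatten norm $a_4^{1/4}$ by at most $2^{1/4}\le a_4^{1/4}$. By (3), the new parameter is at most $96\theta+3\sqrt\theta$. Building $G$ one edge at a time therefore shows that

$$
\text{if }\tfrac32\tau^2\le t\le\theta,\text{ some submask has parameter in }[t,\,96t+3\sqrt t]. \tag{16}
$$

**Proof of Theorem 2.1.** First let $\theta\le c_0$, a small universal constant. Then $\tau$ is small and $\tau\Delta\le C\sqrt\theta$. By Lemma A.2, the event

$$
\mathcal G=\{\kappa\le C_0\tau,\ \zeta\le1/4\}
$$

has probability at least $1-C\theta$. Let $\nu=\mathbb E[\mu_\alpha\mid\mathcal G]$, so that $\mathrm{TV}(\mu,\nu)\le C\theta$.

Lemma A.5(i), (15) and convexity give $\mathrm{KL}(\nu\|\gamma)\le C\theta$. Pinsker's inequality proves the upper bound. In the Gram model $\nu=\mu$, which proves the entropy statement.

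Since $\mathbb P(s_4<\tau/2)\le C\tau$, Lemma A.6 gives $\mathbb E_\nu f\ge\theta/4$. On $\mathcal G$ it also gives $\mathbb E_{\mu_\alpha}f^2\le C\theta$. Hypercontractivity, applied conditionally on $\alpha$, yields $\mathbb E_\nu f^4+\mathbb E_\gamma f^4\le C\theta^2$. Apply Cauchy–Schwarz twice, and use $\int(d\nu-d\gamma)^2/(d\nu+d\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$:

$$
(\mathbb E_\nu f)^2\le2\,\mathrm{TV}(\nu,\gamma)\int f^2|d\nu-d\gamma|
\le2\,\mathrm{TV}(\nu,\gamma)\sqrt{2(\mathbb E_\nu f^4+\mathbb E_\gamma f^4)\,\mathrm{KL}(\nu\|\gamma)} .
$$

Thus $\mathrm{TV}(\mu,\gamma)\ge c\sqrt\theta-C\theta$. This proves the lower bound when $c_0$ is small enough.

For $\theta>c_0$, the upper bound is trivial. Fix $t>0$ with $96t+3\sqrt t\le c_0$. If $\frac32\tau^2\le t$, apply the preceding case to the submask given by (16). Otherwise $\tau\ge c$. A single entry then has variance one and, by Lemma A.1, first absolute moment at most $(1-c)\sqrt{2/\pi}$. By Cauchy–Schwarz, its distance from $N(0,1)$ is at least a positive universal constant. ∎

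**Proof of Theorem 2.2.** By passing to subsequences, it suffices to treat three cases.

*Case 1: $\tau\Delta\to\infty$.* On a star with $\Delta$ edges, let $F=\log(\Delta^{-1}\sum_eY_e^2)$. Under $\gamma$, $\mathbb EF^2\le C/\Delta$. Under $\mu$, Lemma A.1 bounds the density of $F$ by $\tau^{-1/2}$. The event $|F|\le(\tau/\Delta)^{1/4}$ therefore has probability tending to one under $\gamma$ and to zero under $\mu$.

*Case 2: $\tau\Delta$ is bounded and $\tau$ is bounded below.* Then $\tau$ and $\Delta$ are bounded, so $|E|\to\infty$ and $G$ contains a matching of size $m\to\infty$. Consider the event that the empirical second and fourth moments on the matching lie within $m^{-1/4}$ of $1$ and $3$. Its probability under $\gamma$ tends to one.

Given $\alpha$, these entries are independent, with moments $s_2$ and $3s_2^2+6s_4$. By hypercontractivity and Chebyshev's inequality, the relative errors of the empirical moments tend to zero in probability, uniformly in $\alpha$. Fix a small $\varepsilon>0$. Up to probability $o(1)$, the event above forces $|s_2-1|\le\varepsilon$ and $s_4\le\varepsilon^2$.

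Given such $\alpha$, the variable $\Pi$ has mean $s_2$ and variance $2s_4$. Hence $|\Pi-1|\le3\varepsilon$ with conditional probability at least $1/2$. By Lemma A.1, such $\alpha$ have probability at most $C\varepsilon/\sqrt\tau$. Let $\varepsilon\to0$.

*Case 3: $\tau\Delta$ is bounded and $\tau\to0$.* Apply (16) with $t=\min(\theta,1/\tau)$. We may then assume that $\theta\to\infty$ and $\theta\le C/\tau$, so $n\le C\tau^{-3}$. Pass to a subsequence on which $\theta_3$ is bounded or tends to infinity. By Lemma A.2, with probability tending to one, $\Lambda$ is bounded and $s_4\ge\tau/2$.

If $\theta_3\to\infty$, Lemma A.6 and Chebyshev's inequality show that the event $\{f_3>\theta_3/2\}$ separates the two laws.

Otherwise $\theta_4\to\infty$, and $\zeta\le\theta_4^{3/2}$ with probability tending to one. Then $f_4$ has conditional mean at least $\theta_4/2$ and conditional variance $O(\theta_4^{3/2})$. The event $\{f_4>\theta_4/4\}$ separates the two laws. ∎

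**Proof of Theorem 2.3.** We first show that, under $\gamma$, $f$ converges in law to $N\sim N(0,\theta_*)$. Along subsequences, we may assume that $\theta_3$ and $\theta_4$ converge.

We use the following theorem (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Suppose that symmetric tensors of fixed distinct orders have convergent norms. Suppose also that, for each tensor of order $k$, its contractions with itself over $1,\dots,k-1$ indices tend to zero in norm. Then the associated Hermite polynomials converge jointly to independent centred Gaussians.

Each such contraction has norm at most the norm of the tensor times the operator norm of the corresponding matrix flattening. By (4), the entries of $T_3$ and $T_4$ are bounded. Moreover:

- Fixing one or two indices of $T_3$ leaves at most $C\Delta$ or $C$ nonzero entries, respectively.
- Fixing one, two or three indices of $T_4$ leaves at most $C\Delta^2$, $C\Delta$ or $C$ nonzero entries, respectively.

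By the Schur test, the flattenings of $\sqrt\tau\,T_3$ and $\tau T_4$ have operator norms at most $C\sqrt{\tau\Delta}$ and $C\tau\Delta$. Both tend to zero, which proves the claim.

By Lemma A.2 and the hypotheses, there are events of probability tending to one on which $\kappa\le C_0\tau$ and, uniformly, $s_4/\tau\to1$ and $\zeta\to0$. Since $n=O(\tau^{-2})$, also $\omega\to0$ there. Uniformly on these events, Lemma A.5(ii), (15) and Lemma A.6 give

$$
\mathrm{KL}(\mu_\alpha\|\gamma)\le\theta_*/2+o(1),\qquad \mathbb E_{\mu_\alpha}f=\theta_*+o(1),\qquad \mathbb E_{\mu_\alpha}f^2=O(1).
$$

Let $[\,\cdot\,]_R$ denote clipping to $[-R,R]$, and let $\gamma_R$ be the probability measure proportional to $e^{[f]_R}\gamma$. Then

$$
\mathrm{KL}(\mu_\alpha\|\gamma_R)=\mathrm{KL}(\mu_\alpha\|\gamma)-\mathbb E_{\mu_\alpha}[f]_R+\log\mathbb E_\gamma e^{[f]_R}.
$$

For fixed $R$, the upper limit of this expression is at most $-\theta_*/2+O(1/R)+\log\mathbb Ee^{[N]_R}$, which tends to zero as $R\to\infty$. The measure $\gamma_R$ does not depend on $\alpha$. Pinsker's inequality and convexity thus give $\lim_{R\to\infty}\limsup\mathrm{TV}(\mu,\gamma_R)=0$. Finally,

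$$
\lim_{R\to\infty}\lim\mathrm{TV}(\gamma_R,\gamma)=\tfrac12\mathbb E\big|e^{N-\theta_*/2}-1\big|=2\Phi(\sqrt{\theta_*}/2)-1 .
$$

The triangle inequality completes the proof. ∎

### A.6 Corollaries

**Proof of Corollary 2.1.** For $K_{p,q}$, we have $N_3=0$ and $a_4=2p^2q^2$, so $\theta\asymp(pq\tau)^2$. Theorems 2.1 and 2.2 give the first two claims. If $p,q\to\infty$ and $pq\tau\to t$, then $N_4\sim p^2q^2/4$, $\tau\max(p,q)\to0$ and $\tau^2pq\to0$. Theorem 2.3 applies with $\theta_*=t^2/4$. ∎

**Proof of Corollary 2.2.** For $k\ge2$, we have $\operatorname{tr}A^k\le(\operatorname{tr}A^2)^{k/2}\le(2m)^{k/2}$. Hence $N_3\le Cm^{3/2}$ and $N_4\le Cm^2$. Cliques attain the first order and stars the second. When $m^{3/2}\le d$, we have $m^2/d^2\le m^{3/2}/d$. Theorem 2.1 now gives both rates.

The geometric graph records the signs of the Gram entries. Under $\gamma$, these signs are independent and uniform. Taking signs cannot increase total variation, which proves the last claim. ∎
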